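# Sharp Limits of Node-level Volume Prediction under Drifting Mixtures of Traffic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how accurately the communication volume of a node can be predicted from the activity of the other nodes when traffic drifts. A window contains $n$ events, produced in arbitrary unknown proportions by $K\le 2^N$ sources with known fingerprint laws on $N$ nodes. We show that the minimax absolute error, per event and averaged over nodes, lies between $\lfloor\log_2K\rfloor/(2N)$ and $(\log_2K)/(2N)+\sqrt{2/n}$. We then consider the framework of Le Bars and Kalogeratos, which sums a pre-trained regressor over the events. For $\log N\ll\log K\ll N$ and long windows, its worst-case error with the best possible regressor is $(1+o(1))\sqrt{\ln K/(2N)}$. The same value holds for predictors based on the time-aggregated graph of the other nodes. The error of both approaches can therefore be squared, up to a constant factor, and no further improvement is possible. Finally, an explicit two-stage predictor attains the optimal order, and a nearly quadratic gap to $[0,1]$-valued regressors already occurs in planar networks with Lipschitz reception probabilities.

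## I. Introduction

A standard way to monitor a node of a communication network is to compare its volume with a prediction. Le Bars and Kalogeratos [1] describe each event by a binary *fingerprint* that lists the participating nodes. They learn the probability $\eta_j^*$ that node $j$ takes part in an event given the rest of the fingerprint, and sum it over a window of $n$ events. Their Theorem 1 gives prediction intervals of width $O(\sqrt n)$ in the limit of infinite training data. It assumes that $\eta_j^*$ is the same during training and testing.

A change of traffic can break this assumption while every node is healthy. In the simulations of [1], for instance, messages come from $K$ clusters whose proportions are redrawn in every window. The proportions affect which cluster is likely given a partial fingerprint, and hence they affect $\eta_j^*$. One would like to know what accuracy remains possible under such drift, and whether a better regressor can achieve it.

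In this work we answer both questions, with sharp leading constants. Suppose that there are $N$ nodes and $K$ sources with known fingerprint laws. For $\log N\ll\log K\ll N$ and $n\to\infty$, the optimal worst-case errors per event and per node are as follows, up to a factor $1+o(1)$.

| Prediction from the other nodes | Error |
|---|---|
| Any pre-trained regressor, summed over the events | $\sqrt{\ln K/(2N)}$ |
| Any function of the aggregated graph | $\sqrt{\ln K/(2N)}$ |
| Any function of the whole window | $(\log_2K)/(2N)$ |

The first approach applies a nonlinear map and then sums over events. The second sums first and then applies a nonlinear map. We show that a regressor followed by a correction computed from aggregated residuals reaches the optimal order.

The last value in the table is already required when all events have the same deterministic source. Thus, for long windows, noisy fingerprints and arbitrary mixing add nothing to the worst-case error. The proof rests on a lower bound for Wyner's common information of two bits that is linear in their correlation.

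## II. Related Work

Most probabilistic detectors of abnormal volume use time-aggregated graphs [2], [3]. The conditional approach of [1] uses individual events, and [4] localizes compromised sensors through a related invariance of conditional laws. Drift of a hidden mixing variable is called *latent shift* in domain adaptation. The methods of [5], [6] recover the shifted predictor from proxy variables under identifiability conditions. We impose no such condition, and the mixing proportions need not be identifiable.

Our arguments draw on three lines of work:

- *Prediction with experts.* If one of $K$ deterministic experts is perfect, the optimal cumulative absolute error is essentially $\frac12\log_2K$; see [7], [8]. For $K$ stochastic sources, the chain rule and Pinsker's inequality give a cumulative absolute error $O(\sqrt{N\log K})$ on the conditional probabilities [9]. Theorem 1 recovers the deterministic constant for volumes of arbitrarily mixed stochastic sources, apart from sampling noise. Our explicit method uses the Prod update and its analysis from [10].
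- *Common information.* This quantity was introduced by Wyner [11], who computed it for a symmetric pair of bits. We need a bound when one bit has arbitrary bias, and use the cut-and-paste identity of [12]. Information bounds linear in an advantage also underlie the work on extended formulations in [13], [14].
- *Random supports.* Lemma 2 combines the entropy threshold for random $0/1$ polytopes [15] with the separation argument used in [16] to match low-order moments exactly. The lower bounds in Theorem 4 use a second-moment form of soft covering, an idea from [11].

To our knowledge, the minimax values in the table have not been determined before.

## III. Model Description and Methodology

### A. The model

We write $\log$ for the base-two logarithm and measure entropy and mutual information in bits. The binary entropy is $H_2$. For a fingerprint $X\in\{0,1\}^N$, the vector $X^{(-j)}$ omits node $j$, and $X^{(<j)}$ keeps the nodes before $j$.

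**Definition 1** (Network). *A network is a list $P_1,\dots,P_K$ of probability laws on $\{0,1\}^N$, one for each source.*

**Definition 2** (Window). *A schedule is a sequence $\mathbf k\in\{1,\dots,K\}^n$. Given the schedule, the fingerprints $X_i\sim P_{k_i}$ are independent. The volume of node $j$ is $M^{(j)}=\sum_{i=1}^nX_i^{(j)}$.*

A source may be a device, a location or a cluster of locations. The coordinates of $P_k$ may be dependent.

**Assumption 1.** *The laws $P_k$ are fixed and known. The schedule is unknown and arbitrary.*

As in [1, Theorem 1], we thus leave training error aside.

**Definition 3** (Predictors). *A predictor assigns to each node $j$ a real function $\widehat M^{(j)}$ of $(X_i^{(-j)})_{i\le n}$.*

- *It is* event-wise *if $\widehat M^{(j)}=\sum_ih_j(X_i^{(-j)})$ for fixed real functions $h_j$.*
- *It is* $q$-aggregated *if $\widehat M^{(j)}$ depends only on the counts $\sum_i\prod_{l\in T}X_i^{(l)}$ with $j\notin T$ and $|T|\le q$.*

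The predictor of [1] is event-wise, whichever regression method is used. The $2$-aggregated predictors are those that see the volumes and edge weights of the other nodes.

**Definition 4** (Risk). *The risk of a predictor on a schedule is*
$$r(\widehat M,\mathbf k)=\frac1{nN}\sum_{j=1}^N\mathbb E\big|M^{(j)}-\widehat M^{(j)}\big|.$$
*The minimax risk is*
$$\mathcal E(N,K,n)=\sup_{P_1,\dots,P_K}\ \inf_{\widehat M}\ \max_{\mathbf k}\ r(\widehat M,\mathbf k).$$
*Restricting the infimum to event-wise or $q$-aggregated predictors defines $\mathcal E_{\rm ev}$ and $\mathcal E_q$.*

**Remark.** Two sources suffice to mislead $\eta_j^*$. Let $N$ be odd, and let $P_1,P_2$ be uniform on the fingerprints of weights $(N-1)/2$ and $(N+1)/2$. Train on equal proportions. For a fingerprint from $P_1$, $\eta_j^*$ equals $1$ at participating nodes and $1/2$ at the others. Its risk on a window from $P_1$ therefore exceeds $1/4$.

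### B. Methodology

Let $\bar P=\frac1K\sum_kP_k$. Regress each node on its predecessors only, and record the bias of this regressor under each source:
$$h_j(x)=\bar P\big(X^{(j)}=1\mid X^{(<j)}=x^{(<j)}\big),\qquad b_{kj}=\mathbb E_{P_k}\big[X^{(j)}-h_j(X)\big].$$
On prefixes of probability zero, set $h_j=1/2$. The average residual of node $j$ in the window is
$$z_j=\frac1n\sum_{i=1}^n\big(X_i^{(j)}-h_j(X_i)\big).$$
The mean of $z$ is a convex combination of the rows of $b$, so earlier residuals help to predict later ones.

The ***two-stage method*** with tolerance $\tau\ge0$ starts from weights $w_k=1$. For $j=1,\dots,N$, it does the following:

- compute $\hat z_j=\sum_kw_kb_{kj}\big/\sum_kw_k$;
- output $\widehat M^{(j)}=\sum_ih_j(X_i)+n\hat z_j$;
- set $s_j=\operatorname{sign}(z_j-\hat z_j)$ if $|z_j-\hat z_j|>\tau$, and $s_j=0$ otherwise;
- replace each $w_k$ by $w_k(1+s_jb_{kj}/2)$.

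The prediction for node $j$ uses only earlier nodes. Once $b$ is tabulated, the correction costs $O(NK)$ operations per window.

### C. Optimal error and prediction intervals

**Theorem 1.** *Let $2\le K\le2^N$ and $m=\lfloor\log K\rfloor$. For every $n\ge1$,*
$$\frac m{2N}+\Big(1-\frac mN\Big)\frac1{4\sqrt n}\ \le\ \mathcal E(N,K,n)\ \le\ \frac{\log K}{2N}+\sqrt{\frac2n}.\tag{1}$$
*Moreover, take any network and any random schedule $(Z_1,\dots,Z_n)$. If $\widehat M^{(j)}$ is a conditional median of $M^{(j)}$ given the records of the other nodes, then*
$$\sum_{j=1}^N\mathbb E\big|M^{(j)}-\widehat M^{(j)}\big|\le\frac12\sum_{i=1}^nH(Z_i)+N\sqrt{2n}.\tag{2}$$

The main ingredient is the following inequality.

**Lemma 1.** *Let $S,Y\in\{-1,1\}$ be conditionally independent given a finite-valued variable $Z$, and let $\mathbb ES=0$. Then $I(Z;S,Y)\ge\mathbb E[SY]$.*

*Proof of Theorem 1 (outline).* All results are proved in full in the Appendix. Reveal the nodes one at a time. The error at node $j$ is a sum, over the events, of the correlations between the sign of that error and the bits $X_i^{(j)}$. After a small modification of the sign, the two are independent given the source $Z_i$. Lemma 1 charges their correlation to the information that node $j$ reveals about $Z_i$. Over all nodes, this information is at most $H(Z_i)$. ∎

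**Theorem 2.** *For every network and every schedule, the two-stage method has the following properties.*

*(a) With $\tau=0$, its risk is at most $\dfrac{9\ln K}{4N}+\dfrac1{\sqrt n}$.*

*(b) Let $0<\delta<1$ and $\tau=\sqrt{8\ln(2N/\delta)/n}$. With probability at least $1-\delta$,*
$$\big|M^{(j)}-\widehat M^{(j)}\big|\le\sqrt{8n\ln(2N/\delta)}$$
*holds for all but at most $9\ln K/(2\tau)$ nodes.*

***Remarks on Theorems 1 and 2.*** If $K\le 2^N$ is a power of two, (1) gives the exact limit $\mathcal E\to(\log K)/(2N)$ as $n\to\infty$.

The medians in (2) depend only on the law of an observed window. Suppose that training and test windows are i.i.d., as when the proportions are redrawn independently from a Dirichlet law. Since the sample space is finite, empirical conditional medians attain (2) in the limit of infinitely many training windows. This requires neither source labels nor knowledge of the $P_k$.

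Theorem 2(b) provides intervals of Hoeffding width without assuming that $\eta_j^*$ is invariant. The price is $O(\sqrt n\log K)$ exceptional nodes, however large the network is. At any other node, a fault confined to that node raises an alarm if it changes the volume by more than $2n\tau$.

## IV. Worst-case Comparisons

### A. Event-wise and aggregated competitors

For $-1\le\beta\le1$, let
$$C(\beta)=1-H_2\Big(\frac{1-\beta}2\Big).$$
This function is even and convex, and it increases from $0$ to $1$ on $[0,1]$. Put $R=(\log K)/N$, and let $\beta^*\in[0,1]$ solve $C(\beta^*)=R$.

**Theorem 3.** *Let $N\ge2$, $2\le K\le2^N$ and $q\ge1$.*

*(a) For every $n$, both $\mathcal E_{\rm ev}$ and $\mathcal E_q$ are at most $\beta^*/2+n^{-1/2}$.*

*(b) For each $\varepsilon\in(0,1)$, there is a constant $A$, depending only on $\varepsilon$, such that*
$$\log K\ge A\log N\quad\Longrightarrow\quad\mathcal E_{\rm ev}\ge(1-\varepsilon)\frac{\beta^*}2\ \text{ for every }n,$$
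$$\log K\ge Aq\log N\quad\Longrightarrow\quad\liminf_{n\to\infty}\mathcal E_q\ge(1-\varepsilon)\frac{\beta^*}2.$$

*Proof (outline).* Part (a) follows from the chain rule and Fano's inequality. For (b), we construct about $2^{NC(\beta)}$ sign vectors. Their mixtures reproduce exactly the low-order moments of every product law with means $\pm\beta$. Using these vectors as fingerprints defeats aggregated predictors. Reversing the roles of the sign vector and the product law defeats event-wise predictors. ∎

***Remarks on Theorem 3.*** As $R\to0$, we have $\beta^*/2\sim\sqrt{\ln K/(2N)}$, which gives the table in the Introduction. The aggregated value is unchanged if counts of any order $q=o(\log K/\log N)$ are supplied. In this regime, the worst-case average error of both restricted classes stays at the scale $\sqrt n$ of [1] only for $n=O(N/\log K)$. The two-stage method keeps it there for $n=O((N/\log K)^2)$.

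The two answers have an interpretation in terms of channels. Write the error as $\rho/2$. For the restricted classes, $\rho$ solves $C(\rho)=R$, the capacity equation of a binary symmetric channel with correlation $\rho$. For unrestricted predictors it solves $\rho=R$, the corresponding equation for an erasure channel.

The lower bounds concern prediction from the other nodes. They do not cover detectors that inspect the edges incident to the monitored node.

### B. Independent receptions and planar networks

The sources behind the event-wise bound in Theorem 3 have dependent coordinates. In the sensor model of [1], stations receive a message independently given its location. The gap persists under this restriction.

A *planar $L$-Lipschitz network* is given by $L$-Lipschitz functions $p_1,\dots,p_N:[0,1]^2\to[0,1]$. An event at location $\ell$ reaches each node $j$ independently with probability $p_j(\ell)$. A schedule is now any sequence of $n$ locations. The reception probabilities $e^{-\|x_j-\ell\|/\sigma_j}$ of [1], restricted to the square, are an example with $L=\max_j1/\sigma_j$.

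**Theorem 4.** *(a) If $4eN\le K\le2^N$, there is a network of $K$ product laws on which every event-wise predictor with $[0,1]$-valued regressors has, for some schedule, risk at least*
$$\frac14\sqrt{\frac{\ln(K/(4N))}N}.$$

*(b) For every $N$, there is a planar $4$-Lipschitz network on which every such predictor has, for some schedule, risk at least $1/(4\sqrt N)$.*

*(c) On every planar $L$-Lipschitz network with $L\ge1$, the two-stage method applied to a grid of locations has, for every schedule, risk at most*
$$\frac{9\ln(2LN)}N+\frac1{\sqrt n}.$$

*All three statements hold for every $n$.*

These lower bounds use specially chosen networks with more sources than nodes. They make no claim about the data sets of [1].

## V. Conclusions

In this paper we determined the minimax error of node-level volume prediction when $K\le2^N$ known sources are mixed arbitrarily. For long windows it is $(\log K)/(2N)$, up to rounding of $\log K$. When $\log N\ll\log K\ll N$, no pre-trained regressor and no function of the aggregated graph of the other nodes improves on $\sqrt{\ln K/(2N)}$ to leading order in the worst case. Correcting a regressor with the residuals of the other nodes closes this gap up to a constant.

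Two questions remain open. One is how much unlabeled training data the optimal order requires. The other is whether an efficient method attains the constant $1/2$ in Theorem 1.

## Appendix

We use three standard facts.

**(F1) Median signs.** If $t$ is a median of $V$, there is a sign $S$ with $\mathbb ES=0$ and $S(V-t)=|V-t|$. It is a function of $V$ and, in case of ties, of an independent coin. Consequently, $\mathbb E|V-t|=\mathbb E[SV]$.

**(F2) Fano's inequality.** If $S,Y\in\{-1,1\}$ and $S$ is uniform given $G$, then $I(S;Y\mid G)\ge C(\mathbb E[SY])$. Indeed, $H(S\mid Y,G)\le H(SY)$.

**(F3) Minimax theorem** [17]. For finitely many continuous convex functions $f_k$ on a compact convex subset of a Euclidean space,
$$\min_x\max_kf_k(x)=\max_\pi\min_x\sum_k\pi_kf_k(x),$$
where $\pi$ ranges over probability vectors. We apply this to predictors with values in $[0,n]$ and to regressors with values in $[0,1]$.

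### Proof of Lemma 1

Put $\rho=\mathbb E[SY]$, $\mu=\mathbb EY$ and $I=I(Z;S,Y)$. We may assume $\rho>0$.

*Case $\rho\le1/3$.* Let $u=\mathbb E[S\mid Z]$ and $v=\mathbb E[Y\mid Z]$. Conditional independence gives $\mathbb E[Y\mid Z,S]=v$ and
$$\rho=\mathbb E[S(v-\mu)]=\mathbb E[u(v-\mu)]\le\tfrac12\big(\mathbb Eu^2+\operatorname{Var}v\big).$$
Also $\mathbb E[Y\mid S]=\mu+\rho S$. By Pinsker's inequality, two laws on $\{-1,1\}$ with means $x$ and $y$ have divergence at least $(x-y)^2/2$ nats. Applying this to both terms of $I=I(Z;S)+I(Z;Y\mid S)$ gives
$$I\ln2\ge\tfrac12\mathbb Eu^2+\tfrac12\mathbb E(v-\mu-\rho S)^2=\tfrac12\big(\mathbb Eu^2+\operatorname{Var}v-\rho^2\big)\ge\rho-\tfrac12\rho^2.$$
The right side is at least $5\rho/6>\rho\ln2$.

*Case $1/3<\rho<1$.* Write
$$p_{sy}=\mathbb P(S=s,Y=y)=\frac{1+y\mu+sy\rho}4,\qquad p_{sy}(z)=\mathbb P(S=s,Y=y,Z=z).$$
The event $G=\{S=Y\}$ has probability $(1+\rho)/2$. Its indicator is a function of $(S,Y)$, so the chain rule gives
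$$I\ge\mathbb P(G)\big[H(S\mid G)-H(S\mid Z,G)\big].$$
We use the bounds $4t(1-t)\le H_2(t)\le2\sqrt{t(1-t)}$, valid on $[0,1]$; see [18]. The first gives
$$\mathbb P(G)H(S\mid G)\ge\frac{4p_{++}p_{--}}{\mathbb P(G)}=\frac{1+\rho}2-\frac{\mu^2}{2(1+\rho)}.$$
Conditional independence implies $p_{++}(z)p_{--}(z)=p_{+-}(z)p_{-+}(z)$. The second bound and the Cauchy–Schwarz inequality then give
$$\begin{aligned}\mathbb P(G)H(S\mid Z,G)&\le2\sum_z\sqrt{p_{++}(z)p_{--}(z)}\le2\sqrt{p_{+-}p_{-+}}\\&=\tfrac12\sqrt{(1-\rho)^2-\mu^2}\le\frac{1-\rho}2-\frac{\mu^2}{4(1-\rho)}.\end{aligned}$$
Subtracting and using $\rho>1/3$, we obtain
$$I\ge\rho+\mu^2\Big(\frac1{4(1-\rho)}-\frac1{2(1+\rho)}\Big)\ge\rho.$$

*Case $\rho=1$.* Here $S=Y$, so conditional independence makes $S$ a function of $Z$. Hence $I=1$. ∎

### Proof of Theorem 1

*Upper bound.* Fix a law for the schedule. Let $B_j=(X_i^{(j)})_{i\le n}$ be the record of node $j$. Fix $j$ and, until (5), condition on a value of $B_{<j}$ that has positive probability. Write $\xi_i=X_i^{(j)}$. Given the schedule, the $\xi_i$ are still independent, and the law of $\xi_i$ depends on the schedule only through $Z_i$.

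Let $W$ be independent and uniform on $[-a,a]$, where $a=\sqrt{2n}$. Set
$$V=M^{(j)}+W,\qquad V_i=V-\xi_i.$$
These variables have densities bounded by $1/(2a)$. Let $t,t_i$ be their smallest medians, and let $S=\operatorname{sign}(V-t)$ and $S_i=\operatorname{sign}(V_i-t_i)$. All these signs have mean zero. By Jensen's inequality and (F1),
$$\mathbb E|M^{(j)}-t|\le\mathbb E|V-t|=\mathbb E[SV]\le\sum_i\mathbb E[S\xi_i]+\frac a2.\tag{3}$$

Since $V_i\le V$, we have $t_i\le t$. If $\xi_i=1$, $S=1$ and $S_i=-1$, then $t<V<t_i+1\le t+1$. This has probability at most $1/(2a)$. Therefore
$$\mathbb E[S\xi_i]\le\mathbb E[S_i\xi_i]+\frac1a.\tag{4}$$

The sign $S_i$ is a function of $W$ and $(\xi_l)_{l\ne i}$. It is thus independent of $\xi_i$ given $Z_i$. Lemma 1 with $Y=2\xi_i-1$, followed by data processing, yields
$$\mathbb E[S_i\xi_i]=\tfrac12\mathbb E[S_iY]\le\tfrac12I(Z_i;B_j,W)=\tfrac12I(Z_i;B_j).\tag{5}$$

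Combine (3)–(5), note that $n/a+a/2=\sqrt{2n}$, and average over $B_{<j}$. The number $t$ is a function of $B_{<j}$, and a conditional median given all other nodes does at least as well. Hence
$$\mathbb E\big|M^{(j)}-\widehat M^{(j)}\big|\le\frac12\sum_iI(Z_i;B_j\mid B_{<j})+\sqrt{2n}.$$
By the chain rule, $\sum_jI(Z_i;B_j\mid B_{<j})\le H(Z_i)\le\log K$. This proves (2). Since the law of the schedule was arbitrary, (F3) gives the upper bound in (1).

*Lower bound.* Index $2^m$ sources by $x\in\{0,1\}^m$. Here and below, we repeat sources if fewer than $K$ are needed. Under source $x$, the first $m$ bits equal $x$ and the others are independent fair bits.

Draw $x$ uniformly and use it for every event. The records of the $N$ nodes are then independent. For $j\le m$, the volume is uniform on $\{0,n\}$, so every prediction has expected error at least $n/2$. For $j>m$, the error is at least $\frac12\mathbb E|T|$, where $T$ is a sum of $n$ independent uniform signs. Hölder's inequality gives
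$$\mathbb E|T|\ge\frac{(\mathbb ET^2)^{3/2}}{(\mathbb ET^4)^{1/2}}\ge\sqrt{n/3}\ge\frac{\sqrt n}2.$$
Summing over the nodes completes the proof. ∎

### Proof of Theorem 2

By Jensen's and Pinsker's inequalities and the chain rule for divergence, measured here in nats,
$$2\sum_jb_{kj}^2\le\mathrm{KL}(P_k\|\bar P)\le\ln K.$$
We follow [10, Lemma 2]. Step $j$ multiplies the total weight by $1+s_j\hat z_j/2$. Also $|b_{kj}|\le1$, and $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Comparing the final weight of source $k$ with the final total weight gives
$$\frac12\sum_js_jb_{kj}-\frac18\ln K\le\ln K+\frac12\sum_js_j\hat z_j.$$
Thus $\sum_js_j(b_{kj}-\hat z_j)\le\frac94\ln K$ for every $k$. Average this over $k=k_1,\dots,k_n$, and put $\bar b_j=\frac1n\sum_ib_{k_ij}$. For every realization of the window,
$$\sum_{j:\,s_j\ne0}|z_j-\hat z_j|\le\frac94\ln K+\sum_{j:\,s_j\ne0}|z_j-\bar b_j|.\tag{6}$$
Note that $M^{(j)}-\widehat M^{(j)}=n(z_j-\hat z_j)$. Moreover, $z_j$ is an average of $n$ independent variables in $[-1,1]$, and its mean is $\bar b_j$.

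For (a), use $\mathbb E|z_j-\bar b_j|\le n^{-1/2}$ in (6).

For (b), Hoeffding's inequality gives
$$\mathbb P\big(|z_j-\bar b_j|>\tau/2\big)\le2e^{-n\tau^2/8}=\delta/N.$$
Suppose that none of these $N$ events occurs. If $F$ nodes have $s_j\ne0$, then (6) gives $F\tau\le\frac94\ln K+F\tau/2$, which is the claim. ∎

### Proof of Theorem 3(a)

*Event-wise predictors.* Draw a source $Z$ from any prior, and draw $X\sim P_Z$. Put $g_j=\mathbb P(X^{(j)}=1\mid Z,X^{(<j)})$. Let $h_j$ be a conditional median of $g_j$ given $X^{(<j)}$, and let $S_j$ be the associated sign from (F1). With $\rho_j=\mathbb E[S_j(2X^{(j)}-1)]$, we have
$$\mathbb E\Big|\mathbb E\big[X^{(j)}-h_j\mid Z\big]\Big|\le\mathbb E|g_j-h_j|=\mathbb E[S_jg_j]=\rho_j/2.$$
The variables $S_j$ and $X^{(j)}$ are independent given $(Z,X^{(<j)})$. Data processing and (F2) give $C(\rho_j)\le I(Z;X^{(j)}\mid X^{(<j)})$. Hence $\sum_jC(\rho_j)\le\log K$, and convexity yields $\sum_j\rho_j\le N\beta^*$.

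By (F3), a single choice of regressors $h_j$ with values in $[0,1]$ satisfies
$$\sum_j\big|\mathbb E_{P_k}[X^{(j)}-h_j]\big|\le N\beta^*/2\qquad\text{for all }k.$$
On any schedule, the absolute biases of the resulting predictor therefore sum to at most $nN\beta^*/2$. Each prediction error has standard deviation at most $\sqrt n$, and the bound follows.

*Aggregated predictors.* It suffices to treat $q=1$. Take any random schedule, let $J$ be an independent uniform event index, and put $Z=Z_J$. Write $p_j(k)=P_k(X^{(j)}=1)$. Let $Y_j$ be a fresh sign that equals $1$ with probability $p_j(Z)$.

Predict $M^{(j)}$ by its conditional median given $M^{(<j)}$, and let $S_j$ be the associated sign. Put
$$\rho_j=\mathbb E[S_jY_j]=\frac2n\,\mathbb E\Big[S_j\sum_ip_j(Z_i)\Big].$$
Since $\mathbb E|M^{(j)}-\sum_ip_j(Z_i)|\le\sqrt n/2$, the expected error is
$$\mathbb E[S_jM^{(j)}]\le n\rho_j/2+\sqrt n/2.$$
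Data processing and (F2) give $C(\rho_j)\le I(Z;M^{(j)}\mid M^{(<j)})$. Again $\sum_j\rho_j\le N\beta^*$, and (F3) finishes the proof. ∎

### Proof of Theorem 3(b)

For $a\in\{-1,1\}^N$, let $Q_a$ be the product law on $\{-1,1\}^N$ with coordinate means $\beta a_j$. Let $U$ be the uniform law.

**Lemma 2.** *Let $0<\beta\le\beta_0<1$, $N\ge2$ and $q\ge1$. There is a set $\mathcal C\subseteq\{-1,1\}^N$ with*
$$\log|\mathcal C|\le NC(\beta)+A_0\Big(\sqrt{NC(\beta)\,q\log N}+q\log N\Big),$$
*where $A_0$ depends only on $\beta_0$, that has the following property. For every $a$, some law $\pi_a$ on $\mathcal C$ agrees with $Q_a$ on all polynomials of degree at most $q$. If $\beta$ is rational, $\pi_a$ can be chosen rational.*

*Proof.* These polynomials form a space of dimension $D\le(N+1)^q$. Put $\kappa=(1+\beta)/(1-\beta)$. An orthonormal basis of the space under $Q_a$ consists of the functions
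$$\prod_{j\in T}\frac{\sigma_j-\beta a_j}{\sqrt{1-\beta^2}},\qquad|T|\le q.$$
Their squares are at most $\kappa^q$. Hence $\|f\|_\infty^2\le D\kappa^q\,\mathbb E_{Q_a}f^2$ for every $f$ in the space.

Suppose that $f\ne0$ and $\mathbb E_{Q_a}f=0$. Then
$$\mathbb E_{Q_a}f^2\le\|f\|_\infty\,\mathbb E_{Q_a}|f|\le2\|f\|_\infty^2\,Q_a(f>0),$$
so $Q_a(f>0)\ge\theta:=1/(2D\kappa^q)$.

Under $Q_a$, the variable $\log(Q_a/U)$ has mean $NC(\beta)$. It is a sum of $N$ independent terms, each with range of length $\log\kappa$. By Hoeffding's inequality, the probability that it exceeds its mean by more than
$$t=(\log\kappa)\sqrt{(N/2)\ln(2/\theta)}$$
is at most $\theta/2$. Consequently,
$$U(f>0)\ge\alpha:=(\theta/2)\,2^{-NC(\beta)-t}.$$

As $f$ ranges over the whole space, the sets $\{f>0\}$ have VC dimension at most $D$. By Sauer's lemma, there are at most $(2^N+1)^D\le2^{(N+1)D}$ of them. A uniform sample of $\lceil(N+1)D/\alpha\rceil$ points misses a given set of measure at least $\alpha$ with probability at most $e^{-(N+1)D}$. Some sample $\mathcal C$ therefore meets all the sets $\{f>0\}$ of measure at least $\alpha$.

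The size bound follows from $\log((N+1)D/\theta)=O(q\log N)$, $\log\kappa=O(\beta)$ and $\beta^2\le2C(\beta)$. The implied constants depend only on $\beta_0$.

If $\pi_a$ did not exist, a separating hyperplane would give a polynomial $f$ of degree at most $q$ with $\mathbb E_{Q_a}f=0$ and $f<0$ on $\mathcal C$. This contradicts the choice of $\mathcal C$. For rational $\beta$, the admissible laws form a nonempty rational polytope, which contains a rational point. ∎

Now choose a rational $\beta\in(0,1)$ with
$$(1-\varepsilon)R\le C(\beta)\le(1-\varepsilon/2)R.$$
By convexity, $C((1-\varepsilon)\beta^*)\le(1-\varepsilon)R$, so $\beta\ge(1-\varepsilon)\beta^*$. Since $R\le1$, Lemma 2 applies with $\beta_0=C^{-1}(1-\varepsilon/2)$. If $\log K\ge Aq\log N$, it gives
$$\log|\mathcal C|\le\Big(1-\frac\varepsilon2+\frac{A_0}{\sqrt A}+\frac{A_0}A\Big)\log K\le\log K$$
for $A$ large enough in terms of $\varepsilon$.

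*Event-wise predictors.* Take $q=1$. Draw $a\sim U$, then $\sigma\sim\pi_a$, and set $X=(\mathbf 1+a)/2$. The sources are the values of $\sigma$ that have positive probability, and $P_\sigma$ is the law of $X$ given $\sigma$.

For any real function $h_j$, let $d_j(\sigma)=\mathbb E[X^{(j)}-h_j(X^{(-j)})\mid\sigma]$. We have $\mathbb E[\sigma_j\mid a]=\beta a_j$, and $a_j$ is independent of $X^{(-j)}$. Therefore
$$\mathbb E|d_j(\sigma)|\ge\mathbb E[\sigma_jd_j(\sigma)]=\beta\,\mathbb E\big[a_j\big(X^{(j)}-h_j(X^{(-j)})\big)\big]=\frac\beta2.$$
By Jensen's inequality, the risk on the schedule that always uses $\sigma$ is at least $\frac1N\sum_j|d_j(\sigma)|$. Averaging over $\sigma$ gives $\mathcal E_{\rm ev}\ge\beta/2$.

*Aggregated predictors.* Let source $\sigma\in\mathcal C$ produce the deterministic fingerprint $(\mathbf 1+\sigma)/2$. Let $n_*$ be a common denominator of all the $\pi_a$, and put $n'=n_*\lfloor n/n_*\rfloor$. The schedule indexed by $a$ has $n'$ events with source frequencies exactly $\pi_a$. Its other $n-n'$ events come from a source that does not depend on $a$.

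For $|T|\le q$, the first $n'$ events contribute $n'\prod_{l\in T}(1+\beta a_l)/2$ to the count of $T$. Flipping $a_j$ thus leaves $\widehat M^{(j)}$ unchanged, while it changes $M^{(j)}$ by $n'\beta$. Averaging over $a$ gives $\mathcal E_q\ge\beta n'/(2n)$, which tends to $\beta/2$. ∎

### Proof of Theorem 4

*Parts (a) and (b).* Let $0<\beta\le1$, and draw $\sigma^1,\dots,\sigma^K$ independently from $U$. Under source $k$, let node $j$ participate independently with probability $(1+\beta\sigma_j^k)/2$. For a sign vector $y$, define
$$g_j(y)=\frac1K\sum_k\sigma_j^k\prod_{l\ne j}(1+\beta\sigma_l^ky_l).$$
The summands are independent and centered, so $\mathbb E\,g_j(y)^2=(1+\beta^2)^{N-1}/K$. We can therefore fix the sources so that
$$\frac1N\sum_j\mathbb E_U|g_j|\le\sqrt{e^{N\beta^2}/K}.$$
Identify fingerprints with sign vectors. For any $h_j$ with values in $[0,1]$,
$$\frac1K\sum_k\sigma_j^k\,\mathbb E_{P_k}\big[X^{(j)}-h_j\big]=\frac\beta2-\mathbb E_U\big[g_j\,(h_j-\tfrac12)\big]\ge\frac\beta2-\frac12\mathbb E_U|g_j|.$$
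Averaging over the nodes and the constant schedules shows that some schedule has risk at least
$$\frac12\Big(\beta-\sqrt{e^{N\beta^2}/K}\Big).\tag{7}$$

For (a), take $\beta^2=\ln(K/(4N))/N$, which lies in $[1/N,1]$. The square root in (7) equals $1/(2\sqrt N)\le\beta/2$, so the risk is at least $\beta/4$.

For (b), take $\beta=N^{-1/2}$ and $K=s^2$, where $s=\lceil4\sqrt N\rceil$. Then (7) is at least
$$\frac{1-\sqrt e/4}{2\sqrt N}\ge\frac1{4\sqrt N}.$$
Place the sources on an $s\times s$ grid in the unit square, with spacing $1/(s-1)\ge1/(4\sqrt N)$. The reception probabilities of a node at two grid points differ by at most $N^{-1/2}$. They are thus $4$-Lipschitz on the grid. Extend them to $4$-Lipschitz functions on the square, and truncate to $[0,1]$.

*Part (c).* Divide the square into $K=\lceil LN^2\rceil^2$ equal square cells, and use their centers as sources. Let $k_i$ be the cell containing the location of event $i$. Moving that event to the center changes each reception probability by at most $N^{-2}$. It therefore changes the fingerprint law by at most $1/N$ in total variation.

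Residuals lie in $[-1,1]$, so $|\mathbb Ez_j-\bar b_j|\le2/N$. Inequality (6) holds for every realization of the window. With $\tau=0$, it bounds the risk by
$$\frac{\frac94\ln K+2}N+\frac1{\sqrt n}.$$
Finally, $\frac94\ln K+2\le\frac92\ln(2LN^2)+2\le9\ln(2LN)$. ∎
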